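# Query-Optimal Inference-Time Alignment Does Not Follow the Tilted Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many queries to a pretrained Markov generator are needed to sample its reward-tilted output law, when the sampler may only select among states that the model proposes. The guarantees for Learnable Chernoff Baselines (LCBs) reproduce the entire soft-value-tilted trajectory. We show that reproducing only the output can be far cheaper. We first characterize the optimal cost for every model: stepwise rejection along a single path suffices, but with different kernels. We then show that following the tilted kernels can raise the cost to nearly its $T$-th power, where $T$ is the number of steps, and that this is essentially the largest possible gap. For Gaussian diffusion samplers with small steps, we prove that the optimal cost is $T+(\mathcal W+o(1))\sqrt{T/\log T}$, where $\mathcal W$ is a Wasserstein-1 transport cost. Exact sampling achieves this bound, and allowing vanishing error does not improve it.

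## 1 Introduction

Inference-time alignment steers a frozen generative model by calling it more often. This raises two questions: (1) **How few calls can suffice?** (2) **How close do soft-value methods come to that limit?**

The usual target is the solution of the KL-regularized problem
$$p_T^*=\arg\max_q\ \mathbb E_q[r]-\mathrm{KL}(q\,\|\,p_T),$$
where $p_T$ is the pretrained output law. It can be reached by tilting every transition by a soft value (Uehara et al., 2025). Madhow et al. (2026) sample these tilted transitions by rejection, with learned state-dependent envelopes called LCBs. Their bounds trade accuracy against compute, and they emphasize that the compute multiplier can be well below two.

A diffusion model has many trajectories leading to the same output, and the tilted kernels are only one way to distribute mass among them.

**The main contribution** of this paper is to determine the cost of the best way, and how much the tilted kernels lose against it.

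**Table 1: Optimal expected number of queries.** Hypotheses are given in the theorems.

| Model | Matching the tilted trajectory | Matching the output exactly |
|---|---|---|
| A masked diffusion on $T$ tokens | $\ge\varepsilon\,2^{(1-4\varepsilon)T}$ | $\le 2T^2$ |
| Gaussian DDPM, tilt $\theta\to\infty$ | $e^{(1+o(1))\theta^2\Vert a\Vert_\infty^2/2}$ | $e^{(1+o(1))\theta^2/(2\Vert a\Vert_1^2)}$ |
| Diffusion sampler, $T\to\infty$ | $T+\Omega(\sqrt T)$ | $T+(\mathcal W+o(1))\sqrt{T/\log T}$ |

**A summary of results.**

1. Any adaptive sampler can be replaced by a stepwise rejection sampler with the same output law and no greater expected cost (Theorem 3.2). The architecture of LCBs therefore loses nothing.
2. The target of LCBs can lose an exponential factor, whatever baselines are used (Theorem 4.1). Even for standard Gaussian data and a constant noise schedule, it costs nearly the fourth power of the optimum under strong alignment (Theorem 4.2).
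3. For small steps we find the optimal overhead, including its constant (Theorem 5.1).
4. A *floor baseline*, which discards only the lowest-valued proposals, attains the order $\sqrt{T/\log T}$ from soft values alone (Theorem 5.2). No sampler that matches the tilted trajectory does so (Proposition 5.3).

**Related work.** For a single step, the optimality of rejection sampling is known (Block and Polyanskiy, 2023; Goč and Flamich, 2024). Lemma 3.1 applies that counting argument to every level of a search tree. Our access model is close to the no-guess model of Zhu and Lu (2026). Their lower bounds, and those of Golowich et al. (2026), concern imperfect values and targets on whole sequences. Ours hold even when the sampler knows everything about the model.

The thresholds in Proposition 3.3 are the reservation values of sequential search (McCall, 1970; Weitzman, 1979; Keller and Oldale, 2003). Kalayci et al. (2025) apply these to Best-of-$N$. Cao et al. (2026) allocate candidates across denoising steps to increase reward.

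Per-step selection is used by Li et al. (2024). Zhu et al. (2026) recover the guidance drift from two or more constructed candidates per step. The scale $\sqrt T$ for biasing a sequential process is familiar from Lichtenstein et al. (1989) and Etesami et al. (2020). Kim et al. (2025) show that the unmasking order affects the difficulty of masked diffusion. We know of no earlier separation between the two costs in Table 1, or earlier form of Theorem 5.1.

## 2 Preliminaries

We index time forward. A model is a Markov chain on a standard Borel space $\mathcal X$, with a fixed start $x_0$ and kernels $P_1,\dots,P_T$. A random initial state counts as a step. Write $p$ for the trajectory law and $p_t$ for its marginals.

The reward $r$ is bounded and absorbs the temperature. The soft value is $v_t(x)=\log\mathbb E_p[e^{r(x_T)}\mid x_t=x]$. The tilted trajectory law $p^*\propto e^{r(x_T)}p$ has kernels $e^{v_t(y)-v_{t-1}(x)}P_t(x,dy)$.

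**Definition 2.1.** A *sampler* grows a tree whose root is labeled $x_0$. A query selects a node of depth $t-1<T$, with label $x$, and attaches a child labeled by a fresh draw from $P_t(x,\cdot)$. After $N$ queries the sampler returns a node of depth $T$. That node's label is the *output*, and the labels from the root to it form the *trajectory*. The sampler may be adaptive and randomized, and may know the model and reward.

This class includes LCBs, Best-of-$N$, particle filters, beam search, backtracking and their compositions. It excludes methods that edit states, such as gradient guidance. As in Madhow et al. (2026), preprocessing is not charged.

**Definition 2.2.** $\mathsf C^{\rm out}_\varepsilon$ is the infimum of $\mathbb EN$ over samplers whose output is within total variation (TV) distance $\varepsilon$ of $p_T^*$. $\mathsf C^{\rm path}_\varepsilon$ is the infimum over samplers whose trajectory is within TV distance $\varepsilon$ of $p^*$.

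The LCB guarantees sum per-step TV errors and bound a trajectory KL divergence (Lemma 4.3 and Theorem 3.1 of Madhow et al., 2026). Both quantities control the trajectory error. Hence **any sampler certified to accuracy $\varepsilon$ in this way costs at least $\mathsf C^{\rm path}_\varepsilon$.** For autoregressive models the output determines the trajectory, and the two costs coincide.

## 3 Warm up: One Path Is Enough

**Lemma 3.1 (Rare transitions).** Let $S_1,\dots,S_T$ be sets of pairs with $P_t(x,\{y:(x,y)\in S_t\})\le\eta$ for all $t$ and $x$. The trajectory of any sampler satisfies
$$\Pr[(x_{t-1},x_t)\in S_t\text{ for some }t]\le\eta\,\mathbb EN.$$

A *stepwise sampler* keeps one state $x$. At step $t$ it draws $y\sim P_t(x,\cdot)$ until one is accepted, accepting with some probability $\alpha_t(x,y)$.

**Theorem 3.2 (Stepwise rejection is optimal).** For every sampler with $\mathbb EN<\infty$, there is a stepwise sampler with the same output law and no greater expected cost. Consequently,
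$$\mathsf C^{\rm out}_0=\inf_Q\ \sum_{t=1}^T\mathbb E_Q\left\|\frac{dQ_t(x_{t-1},\cdot)}{dP_t(x_{t-1},\cdot)}\right\|_\infty,\tag{1}$$
where $Q$ ranges over Markov chains from $x_0$ with final law $p_T^*$.

The tilted process solves the same problem with each summand replaced by a KL divergence, which is the Schrödinger problem (Léonard, 2014). The analogue of the soft value for (1) is the following. Given a bounded $f$, set $\gamma_T=f$ and define $\gamma_{t-1}(x)$ by
$$\int\big(\gamma_t(y)-\gamma_{t-1}(x)\big)_+P_t(x,dy)=1.$$

**Proposition 3.3 (Optimal baselines).** The maximum of $\mathbb E[f(x_T)-N]$ over all samplers is $\gamma_0(x_0)$. It is attained by accepting $y$ exactly when $\gamma_t(y)>\gamma_{t-1}(x)$. If $\mathcal X$ is finite, then for some $f$ this rule, with suitably randomized ties, attains $\mathsf C_0^{\rm out}$.

Taking $f$ proportional to $r$ traces the optimal frontier between mean reward and compute. The proofs for this section are in Appendix A.

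## 4 The Cost of Tilted Kernels under Strong Alignment

### 4.1 The largest possible gap

In the following theorem, a masked diffusion fills one uniformly chosen masked position per step, using the exact conditional law of the data.

**Theorem 4.1.** Let $0<\varepsilon<1/4$.

(a) For every model and reward,
$$\mathsf C^{\rm path}_\varepsilon\le\frac{T}{1-\varepsilon}\left(\frac{\mathsf C_0^{\rm out}}{\varepsilon T}\right)^T.$$

(b) For all $T\ge1$ and $m\ge2$, there is a masked diffusion on $\{0,1\}^T$ and a reward in $[0,T\log m]$ such that
$$\mathsf C^{\rm out}_0\le mT^2,\qquad \mathsf C^{\rm path}_\varepsilon\ge\varepsilon\,m^{(1-4\varepsilon)T}.$$

Taking $m=2$ gives an exponential separation. Taking $m\to\infty$ shows that the exponent $T$ in (a) is tight up to the factor $1-4\varepsilon$. In the example, the reward is easy to collect from left to right, but the tilted process keeps the unmasking order uniform.

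### 4.2 Example: Gaussian DDPM

Consider the example in Section 4.3 of Madhow et al. (2026), with a single cluster $N(0,1)$. Its exact reverse process is
$$x_t=\sqrt{1-\beta_t}\,x_{t-1}+\sqrt{\beta_t}\,\xi_t,$$
where the $\xi_t$ are independent standard normals, $\beta_1=1$, and $\beta_t\in(0,1)$ for $t\ge2$. Then
$$x_T=\sum_ta_t\xi_t,\qquad a_t=\sqrt{\beta_t}\prod_{s>t}\sqrt{1-\beta_s},\qquad\|a\|_2=1.$$
Take the bounded Lipschitz reward $r(x)=\theta\min\{x_+,\theta\}$.

**Theorem 4.2.** Fix $T\ge2$, the schedule, and $\varepsilon\in(0,1)$. As $\theta\to\infty$,
$$\log\mathsf C_0^{\rm out},\ \log\mathsf C_\varepsilon^{\rm out}=\frac{\theta^2}{2\|a\|_1^2}+O(\theta),\qquad \log\mathsf C^{\rm path}_\varepsilon=\frac{\theta^2\|a\|_\infty^2}{2}+O(\theta).$$

The tilted process shifts $\xi_t$ by $a_t\theta$, which minimizes the sum of squared shifts. The cheapest sampler shifts every step by $\theta/\|a\|_1$, which minimizes the largest shift.

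The ratio of the two exponents is $(\|a\|_1\|a\|_\infty)^2$. If $\beta_t=\beta$ for $t\ge2$, it tends to $(1+\sqrt{1-\beta})^2$ as $T\to\infty$, which is nearly $4$ for small $\beta$. Every positive unit vector $a$ comes from some schedule. Choosing $a_T^2=1/2$ and all other entries equal makes the ratio at least $T/4$.

Both theorems are proved in Appendix B.

## 5 Efficient Sampling with Small Steps

We now fix the reward and refine the time grid. Let $h=1/T$ and
$$x_0\sim\pi,\qquad x_{k+1}=x_k+h\,b(kh,x_k)+\sqrt h\,\xi_k,\qquad \xi_k\sim N(0,I_d).$$
Here $\pi$ is $\delta_0$ or $N(0,I_d)$, and in the second case drawing $x_0$ is an additional query. Assume
$$|b(s,x)-b(s',x')|\le L|x-x'|+L(1+|x|)|s-s'|.$$
After rescaling, this covers Euler–Maruyama diffusion samplers with a constant noise schedule and a Lipschitz score. Gaussian mixtures with a common nondegenerate covariance are an example.

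Let $K_{s,s'}$ be the transition kernel of $dY=b(s,Y)\,ds+dW$. Assume that $r$ is continuous outside a null set of $\pi K_{0,1}$, and put $\nu^*\propto e^r\,\pi K_{0,1}$. All asymptotics are for fixed $d$, $b$ and $r$.

### 5.1 The overhead is a transport cost

Define
$$\mathcal W=\inf\sum_{j=1}^nW_1\big(\mu_{j-1}K_{s_{j-1},s_j},\,\mu_j\big).\tag{2}$$
The infimum is over partitions $0=s_0<\dots<s_n=1$ and laws $\mu_j$ with finite first moments. We require that $\mu_n=\nu^*$ and that $\mu_0$ is supported in the support of $\pi$. Thus $\mathcal W$ is the least distance that mass must be moved by hand, when the diffusion itself is free.

**Theorem 5.1.** For every sequence $\varepsilon_T\to0$, including $\varepsilon_T=0$,
$$\mathsf C^{\rm out}_{\varepsilon_T}=T+(\mathcal W+o(1))\sqrt{\frac T{\log T}}.$$
If $\pi=\delta_0$, then $e^{-L}W_1(\pi K_{0,1},\nu^*)\le\mathcal W\le W_1(\pi K_{0,1},\nu^*)$. If in addition $\langle b(s,x)-b(s,y),x-y\rangle\le0$ for all $s,x,y$, then $\mathcal W=W_1(\pi K_{0,1},\nu^*)$.

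The rate comes from the Gaussian tail. About $\sqrt T$ of the $T$ proposals point the wrong way by $\sqrt{\log T}$ standard deviations. Redrawing one of them gains a distance $\sqrt{\log T/T}$, and no strategy gains more per extra query. The proof is in Appendix C.

### 5.2 Floor baselines

The sampler behind Theorem 5.1 uses optimal couplings. We now give one that needs only soft values and a baseline.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $u>0$, let $z(u)$ solve $\varphi(z)/\Phi(z)=u$, and set $z(0)=\infty$. A standard normal conditioned to exceed $-z(u)$ has mean $u$. Mills' inequality bounds the expected number of rejections needed to sample it. For $u\le T^{-1/2+o(1)}$, we have
$$\frac{1-\Phi(z(u))}{\Phi(z(u))}\le\frac u{z(u)}\le(1+o(1))\frac u{\sqrt{\log T}}.\tag{3}$$

For $y\sim P_{k+1}(x,\cdot)$, let $\sigma_k(x)$ be the standard deviation of $v_{k+1}(y)$. Define the *floor* $F_k(x)$ as the quantile of $v_{k+1}(y)$ at level $1-\Phi(z(\sigma_k(x)))$.

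> **Algorithm 1: Rejection sampling with a floor**
>
> 1. Draw $x_0$ from the law proportional to $e^{v_0}\pi$ by ordinary rejection sampling.
> 2. For $k<T-\lceil T^{3/4}\rceil$, propose until $v_{k+1}(x_{k+1})>F_k(x_k)$. Randomize ties so that the rejection probability equals the quantile level.
> 3. Run the remaining steps unguided.

Write $g_k(x)=\nabla v_{k+1}(x+hb(kh,x))$ and $\Gamma_T=h\sum_{k<T}\mathbb E_{p^*}|g_k(x_k)|$.

**Theorem 5.2.** Suppose also that $r$ and $b(s,\cdot)$ are $C^2$, with uniformly bounded first and second derivatives. Then the output of Algorithm 1 is within TV distance $O(T^{-1/8}\sqrt{\log T})$ of $p_T^*$, and
$$\mathbb EN\le T+(\Gamma_T+o(1))\sqrt{T/\log T},\qquad\Gamma_T\le\sqrt{2\,\mathrm{KL}(p_T^*\|p_T)}+o(1).$$
If $d=1$, $b=0$, $\pi=\delta_0$ and $r$ is nondecreasing, then $\Gamma_T\to\mathcal W$, so the constant is optimal.

**Proposition 5.3.** In the setting of Theorem 5.2, if $\mathcal W>0$ and $\varepsilon_T\to0$, then $\mathsf C^{\rm path}_{\varepsilon_T}=T+\Omega(\sqrt T)$.

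For comparison, the analytic LCB bound is about $e^{\sigma\sqrt{2\log(1/\delta)}}$ proposals per step. With $\sigma\asymp T^{-1/2}$ and $\delta\asymp1/T$, it gives an overhead of $O(\sqrt{T\log T})$. The proofs are in Appendix D.

## 6 Conclusion

Stepwise rejection is an optimal architecture for alignment by selection, but the tilted kernels are not an optimal target. The loss ranges from a logarithmic factor in the overhead to an exponential factor in the total cost.

Our upper bounds assume exact precomputed acceptance rules, and we prove no guarantee for learning them. Backtracking and particles may still help when only inaccurate values are available. Learning the baselines of Proposition 3.3 from data is a natural next problem.

## References

- A. Block and Y. Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. COLT, 2023.
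- Y. Cao, Y. Tang, H. Li and Z. Zheng. Leveraging inference-time compute for diffusion models via global scheduling of denoising trajectories. arXiv:2609.22867, 2026.
- O. Etesami, S. Mahloujifar and M. Mahmoody. Computational concentration of measure: optimal bounds, reductions, and more. SODA, 2020.
- D. Goč and G. Flamich. On channel simulation with causal rejection samplers. ISIT, 2024.
- N. Golowich et al. Reject, resample, repeat: understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.
- Y. Kalayci, V. Raman and S. Dughmi. Optimal stopping vs best-of-$N$ for inference time optimization. arXiv:2510.01394, 2025.
- G. Keller and A. Oldale. Branching bandits: a sequential search process with correlated pay-offs. *J. Economic Theory*, 2003.
- J. Kim, K. Shah, V. Kontonis, S. Kakade and S. Chen. Train for the worst, plan for the best: understanding token ordering in masked diffusions. ICML, 2025.
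- C. Léonard. A survey of the Schrödinger problem and some of its connections with optimal transport. *Discrete Contin. Dyn. Syst.*, 2014.
- X. Li et al. Derivative-free guidance in continuous and discrete diffusion models with soft value-based decoding. arXiv:2408.08252, 2024.
- D. Lichtenstein, N. Linial and M. Saks. Some extremal problems arising from discrete control processes. *Combinatorica*, 1989.
- S. Madhow, Y. Liang, N. Shroff, Y. Liang and Y.-X. Wang. Learnable Chernoff baselines for provable inference-time alignment. arXiv:2602.07738, 2026.
- J. McCall. Economics of information and job search. *Quarterly J. Economics*, 1970.
- M. Uehara et al. Inference-time alignment in diffusion models with reward-guided generation: tutorial and review. arXiv:2501.09685, 2025.
- M. Weitzman. Optimal search for the best alternative. *Econometrica*, 1979.
- Y. Zhu and Y. Lu. On the power of (approximate) reward models for inference-time scaling. arXiv:2602.01381, 2026.
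- Y. Zhu, C. Wang, M. Chen and Y. Lu. Stein guidance without gradients. arXiv:2611.28654, 2026.

## A Proofs for Section 3

### A.1 Proofs of Lemma 3.1 and Theorem 3.2

Let $\lambda_t(A)$ be the expected number of queries at nodes of depth $t-1$ with label in $A$. Then $\sum_t\lambda_t(\mathcal X)=\mathbb EN$. Let $\omega_t$ be the law of $(x_{t-1},x_t)$ on the returned trajectory.

Each answer is a fresh draw given everything before it. The expected number of level-$t$ edges with labels in a set $S$ is therefore $(\lambda_t\otimes P_t)(S)$. The trajectory uses one of these edges, so
$$\omega_t\le\lambda_t\otimes P_t.\tag{4}$$
A union bound over $t$ proves Lemma 3.1.

Let $\alpha_t\in[0,1]$ be the density of $\omega_t$ with respect to $\lambda_t\otimes P_t$, and put $\bar\alpha_t(x)=\int\alpha_t(x,y)P_t(x,dy)$. The law of $x_{t-1}$ is $\bar\alpha_t\lambda_t$.

Starting from this law, stepwise rejection with acceptance probability $\alpha_t$ produces a pair with law $\omega_t$. Its expected cost is
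$$\int_{\{\bar\alpha_t>0\}}\frac1{\bar\alpha_t}\,\bar\alpha_t\,d\lambda_t\le\lambda_t(\mathcal X).$$
Induction on $t$ proves the first claim of the theorem.

The resulting kernel has $dQ_t/dP_t\le1/\bar\alpha_t$, which gives "$\ge$" in (1). Ordinary rejection sampling from each $Q_t$ gives "$\le$". ∎

### A.2 Proof of Proposition 3.3

The function $c\mapsto\int(\gamma_t(y)-c)_+P_t(x,dy)$ is continuous and strictly decreasing while positive. Hence $\gamma_{t-1}$ is well defined, and it lies between $\inf\gamma_t-1$ and $\sup\gamma_t$. By (4),
$$\mathbb E[\gamma_t(x_t)-\gamma_{t-1}(x_{t-1})]\le\int\big(\gamma_t(y)-\gamma_{t-1}(x)\big)_+\,d(\lambda_t\otimes P_t)=\lambda_t(\mathcal X).\tag{5}$$
Summing over $t$ gives $\mathbb E[f(x_T)-N]\le\gamma_0(x_0)$. The threshold rule makes (5) an equality.

Now let $\mathcal X$ be finite. By A.1, the least cost of an output law $\nu$ is the value of a linear program. It minimizes $\sum_t\lambda_t(\mathcal X)$ subject to (4), consistency of the marginals of the $\omega_t$, and final marginal $\nu$.

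This value is a polyhedral convex function of $\nu$ and is finite at $p_T^*$, so it has a subgradient $f$ there. An optimal stepwise sampler for $p^*_T$ then maximizes $\mathbb E[f(x_T)-N]$, so (5) is an equality for every $t$. On transitions proposed with positive probability, this forces acceptance above the threshold and rejection below it. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 4.1

**(a)** Let $Q$ be feasible in (1), with summands $M_t$ and cost $\mathsf C=\mathbb E_Q\sum_tM_t$. By Markov's inequality and the AM–GM inequality, with $Q$-probability at least $1-\varepsilon$,
$$\prod_tM_t\le\Lambda:=(\mathsf C/(\varepsilon T))^T.$$
Since $dQ/dp\le\prod_tM_t$, we get $p_T^*(A)\le\Lambda p_T(A)+\varepsilon$ for every set $A$. With $w=dp_T^*/dp_T$, it follows that $\int(w-\Lambda)_+dp_T\le\varepsilon$.

Draw whole trajectories from $p$ and accept with probability $\min\{1,w(x_T)/\Lambda\}$. The accepted law and $p^*$ both dominate the measure $\min\{w,\Lambda\}\,p$, whose mass is at least $1-\varepsilon$. So the TV error is at most $\varepsilon$, and the cost is at most $T\Lambda/(1-\varepsilon)$. Take the infimum over $Q$.

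**(b)** Let the data be $1^D0^{T-D}$, where $\Pr[D\ge j]=m^{-j}$ for $0\le j\le T$. Let $r=(T\log m)\mathbf 1\{x=1^T\}$. Then $p_T^*(1^T)=1/(2-m^{-T})\ge1/2$.

*Upper bound.* Reject every proposal that does not fill the leftmost masked position. On the remaining proposals, use rejection sampling to draw the token from its conditional law under $p_T^*$. Given a prefix, every possible token has pretrained probability at least $1/m$. Each step therefore costs at most $mT$, and the output is exact.

*Lower bound.* Put $j=\lceil(1-4\varepsilon)T\rceil$. Let $S$ be the event that the first step reveals a $1$ at a position $\ge j$. Under $P_1$, it has probability at most $m^{-j}$.

Under $p$, the unmasking order is uniform and independent of the output. The same holds under $p^*$, so
$$p^*(S)\ge\frac12\cdot\frac{T-j+1}T\ge2\varepsilon.$$
An $\varepsilon$-accurate trajectory lies in $S$ with probability at least $\varepsilon$. Lemma 3.1 gives $\mathbb EN\ge\varepsilon m^j$. ∎

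### B.2 Proof of Theorem 4.2

Constants here may depend on $a$ and $\varepsilon$. Put $A=\|a\|_1>1$. Integrating over $[0,\theta]$ shows that $\mathbb E_pe^r\ge ce^{\theta^2/2}$. The density of $p_T^*$ therefore satisfies
$$p_T^*(x)\le Ce^{-(x-\theta)^2/2}\ \ (x\ge0),\qquad p_T^*(x)\le Ce^{-(x^2-\theta^2)_+/2}\ \ (x\in\mathbb R).\tag{6}$$
Its mass on $x<0$ is $O(e^{-\theta^2/2})$, so $x_T-\theta$ is tight under $p^*$. Given $x_T$, the noise vector $\xi$ has law $N(ax_T,I-aa^\top)$. Hence $\xi-a\theta$ is also tight under $p^*$.

**Lower bounds.** An $\varepsilon$-accurate output exceeds $\theta-C$ with probability at least $(1-\varepsilon)/2$. On that event, some $\xi_t\ge(\theta-C)/A$. Similarly, an $\varepsilon$-accurate trajectory has some $\xi_t\ge\|a\|_\infty\theta-C$ with probability at least $(1-\varepsilon)/2$. Lemma 3.1 and the bound $1-\Phi(u)\le e^{-u^2/2}$ give both lower bounds.

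**Exact output.** Choose an interval $I_j=[j,j+1)$ with probability $p_T^*(I_j)$. For $t<T$, accept exactly when $\xi_t\in[j/A,j/A+1]$.

Every point of $I_j$ is then reached by a final noise $\xi_T=j/A+O(1)$. Draw the output from $p_T^*(\cdot\mid I_j)$ by rejection. The output is exact, and the total cost is at most
$$C\sum_j\Big(\sup_{I_j}p_T^*\Big)\,e^{(|j|/A+C)^2/2}.$$
By (6), the terms with $|j|\le\theta+1$ sum to at most $e^{\theta^2/(2A^2)+O(\theta)}$. Because $A>1$, the bounds on the remaining terms decay geometrically from this value once $\theta$ is large.

**Approximate trajectory.** Choose a box $\|\xi-a\theta\|_\infty\le C$ with $p^*$-probability at least $1-\varepsilon$. For large $\theta$, we have $x_T\ge0$ on this box, and hence $r\le\theta\langle a,\xi\rangle$. The $p^*$-density of $\xi$ there is at most $Ce^{-|\xi-a\theta|^2/2}\le C$.

Stepwise rejection produces a uniform point of the box at cost $e^{\theta^2\|a\|_\infty^2/2+O(\theta)}$. Rejection sampling over $O(1)$ such points, in expectation, yields $p^*$ conditioned on the box. ∎

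## C Proof of Theorem 5.1

Constants from now on do not depend on $T$. Write $\|Y\|_\psi=\inf\{c>0:\mathbb Ee^{|Y|^2/c^2}\le2\}$. Call a family of random variables *$\psi$-bounded* if this norm is bounded uniformly in $T$.

We use three standard consequences of synchronous coupling and Grönwall's inequality:

- The kernels $K_{s,s'}$ are $e^L$-Lipschitz in $W_1$. They are $1$-Lipschitz under the monotonicity condition in the theorem.
- One Euler step from $x$ is within $Ch^{3/2}(1+|x|)$ of $K_{kh,(k+1)h}(x,\cdot)$ in $W_1$. Hence unguided runs converge in $W_1$ to the diffusion.
- Unguided runs preserve $\psi$-boundedness.

Since $r$ is bounded and almost everywhere continuous, $p_T^*$ is $\psi$-bounded and converges to $\nu^*$ in $W_1$.

For $\pi=\delta_0$, taking $n=1$ in (2) gives the stated upper bound on $\mathcal W$. The lower bounds follow by applying the triangle inequality to the laws $\mu_jK_{s_j,1}$.

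### C.1 Lower bound

Suppose that along a subsequence there are samplers with output error $\varepsilon_T$ and $\mathbb EN\le T+w\sqrt{T/\log T}$. We show that $\mathcal W\le w$. By Theorem 3.2, we may take the samplers to be stepwise.

**Rejections as jumps.** At step $k$, let $\xi_k$ be the noise of the first proposal and $\xi_k'$ the accepted noise. Put $J_k=\sqrt h(\xi_k'-\xi_k)$. Then
$$x_{k+1}=x_k+hb(kh,x_k)+\sqrt h\,\xi_k+J_k,\tag{7}$$
and $\xi_k$ is standard Gaussian and independent of the past.

Condition on the past, and let $M$ be the expected number of proposals at this step. The first proposal is rejected with probability $1-1/M\le M-1$. After a rejection, the accepted noise has density at most $M$ times the Gaussian density. Thus, for any $\zeta>0$,
$$\mathbb E|\xi_k'-\xi_k|\le\zeta(M-1)+\mathbb E(|\xi_k|-\zeta)_++(M-1)\sqrt d.$$
Take $\zeta=\sqrt d+\sqrt{\log T}$. Gaussian concentration bounds the middle term by $(T\log T)^{-1/2}$. So $A=\sum_k|J_k|$ satisfies
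$$\mathbb EA\le\frac{\sqrt{\log T}+2\sqrt d}{\sqrt T}(\mathbb EN-T)+\frac1{\sqrt{\log T}}\le w+o(1).\tag{8}$$

**Truncation.** TV accuracy does not imply $W_1$ accuracy, so we remove rare large excursions. Let $G=1+\max_k|\sqrt h\sum_{i<k}\xi_i|$, which has bounded second moment.

Grönwall's inequality, applied backward to (7), gives $|x_0|\le C(|x_T|+G+A)$. Hence $x_0$ is tight. Fix $\eta\in(0,1)$, and choose $R_0\ge1$ with $\Pr[|x_0|>R_0]\le\eta$ for all large $T$.

We have $\sum_{i\ge0}2^iR_0\Pr[A>2^iR_0]\le2\mathbb EA$. So there is $R\in[R_0,R_1]$ with $R\Pr[A>R]\le\eta$, where $R_1$ does not depend on $T$.

Define $\tilde x$ by (7), using the same $\xi_k$, with two changes:

- If $|x_0|>R_0$, start from $0$ and omit all jumps.
- Otherwise start from $x_0$, and keep $J_k$ only while $\sum_{i\le k}|J_i|\le R$.

Then $\tilde x=x$ unless $|x_0|>R_0$ or $A>R$. Moreover,
$$\max_k|\tilde x_k|\le C\big(G+R\,\mathbf 1\{|x_0|\le R_0\}\big).$$
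Couple $Z\sim p_T^*$ so that $\Pr[Z\ne x_T]\le\varepsilon_T$. By Cauchy–Schwarz,
$$\mathbb E|\tilde x_T-Z|\le C\sqrt{2\eta+\varepsilon_T}+CR\big(\Pr[A>R]+\varepsilon_T\big)\le C\sqrt\eta+o(1),$$
where $C$ does not depend on $\eta$.

**A competitor in (2).** Let $\mu_k$ be the law of $\tilde x_k$. Since $\xi_k$ is independent of $\tilde x_k$,
$$W_1(\mu_kK_{kh,(k+1)h},\mu_{k+1})\le\mathbb E|J_k|+Ch^{3/2}(1+R_1).$$
Sum over $k$, replace $\mu_T$ by $\nu^*$, and use (8). This gives $\mathcal W\le w+C\sqrt\eta+o(1)$. Let $T\to\infty$ and then $\eta\to0$. ∎

### C.2 Upper bound

Set $\ell_1=\lceil T/\log^4T\rceil$ and $\ell_2=\lceil\sqrt T/\log T\rceil$.

**Lemma C.1 (Moving mass).** Suppose the sampler is at $X$ and has chosen a destination $Z$, both $\psi$-bounded. In $\ell_1$ steps it can reach $X'$ with $\|X'-Z\|_\psi=O(\log^{-2}T)$. The expected number of rejections is at most $(\mathbb E|Z-X|+o(1))\sqrt{T/\log T}$.

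*Proof.* Put $\Delta=Z-X$, $e=\Delta/|\Delta|$ and $u=|\Delta|\sqrt T/\ell_1$. Accept a proposal exactly when its noise satisfies $\langle e,\xi\rangle\ge-z(u)$. If $\Delta=0$, accept everything.

Given $(X,Z)$, the accepted noises are i.i.d. with mean $ue$. Their means contribute a total displacement $\sqrt h\,\ell_1ue=\Delta$.

A Gaussian conditioned on a half-space is $1$-strongly log-concave, so it is $1$-sub-Gaussian about its mean. The centered partial sums, multiplied by $\sqrt h$, therefore have $\psi$-norm $O(\sqrt{\ell_1h})$. Grönwall's inequality in the $\psi$-norm shows that all intermediate states are $\psi$-bounded. The drift thus contributes $O(\ell_1h)$, which proves the bound on $X'-Z$.

If $|\Delta|\le\log T$, then (3) bounds the expected number of rejections by $(1+o(1))|\Delta|\sqrt{T/\log T}$.

In general $-z(u)\le u$, so each step costs at most $Ce^{u^2}$, with $u^2\le|\Delta|^2(\log^8T)/T$. The event $|\Delta|>\log T$ has probability at most $2e^{-c\log^2T}$. By Cauchy–Schwarz, it contributes $o(1)$ to the total cost. ∎

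**Lemma C.2 (Landing exactly).** Suppose $\ell_2$ steps remain, the sampler has chosen $Z\sim p_T^*$, and its state satisfies $\|X'-Z\|_\psi=O(\log^{-2}T)$. Then it can output an exact sample from $p_T^*$ with $O(\ell_2)$ further queries in expectation.

*Proof.* Partition $\mathbb R^d$ into cubes of side $\sqrt h$. Let $I_i$ be the cube containing $X'+(i/\ell_2)(Z-X')$, and write $I=I_{\ell_2}$.

At step $i<\ell_2$, accept exactly when the proposal lies in $I_i$. At the last step, draw from $p_T^*(\cdot\mid I)$ by rejection. Since $I$ is the cube containing $Z\sim p_T^*$, the output has law $p_T^*$.

At step $i$, the distance from the proposal mean to any point of $I_i$ is at most
$$|Z-X'|/\ell_2+2\sqrt{dh}+Ch(1+|X'|+|Z|).$$
So the proposal density on $I_i$ is at least $h^{-d/2}/H$, where
$$H=C\exp\big(C|Z-X'|^2\log^2T+Ch(|X'|^2+|Z|^2)\big).$$
The hypotheses give $\mathbb EH^2=O(1)$. The conditional cost is at most $\ell_2H+\kappa H$, where $\kappa=h^{d/2}\sup_Ip_T^*/p_T^*(I)$.

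It remains to bound
$$\mathbb E\kappa^2=\sum_I\frac{h^d(\sup_Ip_T^*)^2}{p_T^*(I)}.$$
Replace $p_T^*$ by any Gaussian density with covariance $hI_d$. Rescaling to unit cubes bounds the sum by a constant depending only on $d$.

The density $p_T$ is a mixture of such Gaussians, and $(x,y)\mapsto x^2/y$ is jointly convex and increasing in $x\ge0$. So the same bound holds for $p_T$. Finally, $p_T^*/p_T$ is bounded above and away from zero, which gives $\mathbb E\kappa^2=O(1)$. Cauchy–Schwarz completes the proof. ∎

**The sampler.** Choose a competitor in (2) with value at most $\mathcal W+\eta$. The kernels are Lipschitz in $W_1$. We may therefore assume that $\mu_0,\dots,\mu_{n-1}$ have compact support and that $\mu_0$ has bounded density with respect to $\pi$.

Draw $x_0\sim\mu_0$ using $O(1)$ queries. Then, for $j=1,\dots,n$:

1. Run unguided until step $\lfloor s_jT\rfloor-\ell_1-\ell_2$.
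2. Draw a destination from an optimal $W_1$ coupling of the current law with $\mu_j$. For $j=n$, use $p_T^*$ in place of $\mu_n$.
3. Apply Lemma C.1.

Finish with Lemma C.2.

By induction, all states are $\psi$-bounded, and the law before the $j$-th move converges in $W_1$ to $\mu_{j-1}K_{s_{j-1},s_j}$. The output is exact. Since $\ell_2=o(\sqrt{T/\log T})$, the expected cost is at most
$$T+(\mathcal W+\eta+o(1))\sqrt{T/\log T}.$$
Let $\eta\to0$. ∎

## D Proofs for Section 5.2

### D.1 Proof of Theorem 5.2

The noise is additive, so the first two derivatives of $x_T$ with respect to $x_k$ are bounded by deterministic constants. Hence $\nabla v_k$ and $\nabla^2v_k$ are uniformly bounded, and $g_k$ is uniformly bounded and Lipschitz.

**One step.** Fix $k$ and $x$, and abbreviate $g=g_k(x)$, $\sigma=\sigma_k(x)$ and $z=z(\sigma)$. A proposal with noise $\xi$ has value
$$\text{const}+\sqrt h\langle g,\xi\rangle+O(h|\xi|^2).\tag{9}$$
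In particular, $\sigma=\sqrt h|g|+O(h)$.

Let $\mathcal R$ be the rejection event, whose probability is $1-\Phi(z)=O(\sqrt h)$. For any event $\mathcal E$ of that probability, splitting at $|\xi|^2=C\log T$ gives
$$\mathbb E[|\xi|^2\mathbf 1_{\mathcal E}]\le C\sqrt h\log T.\tag{10}$$
Put $w=-\mathbb E[\xi\mathbf 1_{\mathcal R}]$, so that the accepted noise has mean $w/\Phi(z)$. Among events of a given probability, half-spaces maximize the norm of this integral, so $|w|\le\varphi(z)$. We claim that
$$w/\Phi(z)=\sqrt h\,g+O(h^{3/4}\sqrt{\log T}).\tag{11}$$

If $|g|\le h^{1/4}$, this follows from $|w|/\Phi(z)\le\sigma=O(h^{3/4})$.

Otherwise put $e=g/|g|$, and note that $\varphi(z)\le\sigma\le2\sqrt h|g|$ for large $T$. The event $\mathcal R$ minimizes the integral of the value among events of its probability. Comparing it with $\{\langle e,\xi\rangle<-z\}$, using (9) and (10), gives
$$\varphi(z)-\langle e,w\rangle\le Ch\log T/|g|.$$
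Therefore
$$|w-\varphi(z)e|^2\le2\varphi(z)\big(\varphi(z)-\langle e,w\rangle\big)\le Ch^{3/2}\log T,$$
and (11) follows.

**Coupling.** Write the sampler in the form (7), and put $k_0=T-\lceil T^{3/4}\rceil$. For $k<k_0$, equation (11) shows that $J_k$ has conditional mean $hg_k(x_k)+O(h^{5/4}\sqrt{\log T})$. By (10), its conditional second moment is $O(h^{3/2}\log T)$.

Define a comparison chain by
$$y_0=x_0,\qquad y_{k+1}=y_k+hb(kh,y_k)+hg_k(y_k)+\sqrt h\,\xi_k.$$
Orthogonality of martingale increments and Grönwall's inequality give
$$\|x_k-y_k\|_{L^2}\le Ch^{1/4}\sqrt{\log T}\qquad(k\le k_0).\tag{12}$$

By (9), each kernel of $p^*$ is the corresponding kernel of $y$ reweighted by $e^\rho$, where $|\rho|\le Ch|\xi|^2$. The KL divergence from the kernel of $y$ to that of $p^*$ is
$$\log\mathbb Ee^\rho-\mathbb E\rho\le\mathbb E(e^\rho-1-\rho)=O(h^2).$$
The chain rule and Pinsker's inequality show that the trajectory of $y$ is within TV distance $O(\sqrt h)$ of $p^*$.

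**The final steps.** Put $\ell=T-k_0$. Removing the bounded drift $g_k$ from the last $\ell$ steps of $y$ changes its law by $O(\sqrt{\ell h})$ in TV.

Next, consider unguided runs of length $\ell$ from points $x$ and $y$. Adding $(1-i/\ell)(y-x)$ to the first run at step $i$ gives a process that starts at $y$ and has the same endpoint. Its transition means differ from the unguided ones by at most $|x-y|(1/\ell+Lh)$. By the chain rule and Pinsker's inequality, the two endpoints are within TV distance $C|x-y|/\sqrt{\ell h}$.

Combining these bounds with (12) and $\ell h\asymp h^{1/4}$ gives output error $O(h^{1/8}\sqrt{\log T})$.

**Cost.** By (3), the expected number of rejections at step $k<k_0$ is at most
$$(1+o(1))\frac{\sqrt h\,\mathbb E|g_k(x_k)|+Ch}{\sqrt{\log T}}.$$
By (12) and the TV bound for $y$, we have $\mathbb E|g_k(x_k)|=\mathbb E_{p^*}|g_k(x_k)|+o(1)$ uniformly in $k$. The initial draw costs $O(1)$. Summing proves the cost bound.

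Under $p^*$, Gaussian integration by parts shows that the noise has conditional mean $\sqrt h\,g_k+O(h)$. Any law with mean $\mu$ has KL divergence at least $|\mu|^2/2$ from $N(0,I_d)$. Since $\mathrm{KL}(p^*\|p)=\mathrm{KL}(p_T^*\|p_T)$, the chain rule gives
$$h\sum_k\mathbb E_{p^*}|g_k|^2\le2\,\mathrm{KL}(p_T^*\|p_T)+o(1).$$
Cauchy–Schwarz now bounds $\Gamma_T$.

Applying Theorem 5.1 to Algorithm 1 shows that $\Gamma_T\ge\mathcal W-o(1)$. In the monotone Brownian case, $g_k\ge0$, so
$$\Gamma_T=\mathbb E_{p^*}x_T+o(1)\le W_1(N(0,1),\nu^*)+o(1)=\mathcal W+o(1).\qquad∎$$

### D.2 Proof of Proposition 5.3

Suppose that along a subsequence there are samplers with trajectory error $\varepsilon_T$ and $\mathbb EN=T+o(\sqrt T)$. Apply Theorem 3.2 to the model whose state is the whole history. This gives history-dependent stepwise samplers with the same trajectory laws and no greater cost.

Let $e_k=g_k(x_k)/|g_k(x_k)|$, taking a fixed unit vector when $g_k(x_k)=0$. Consider the trajectory statistic
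$$U=\sqrt h\sum_{k<T}\operatorname{sign}\langle e_k,\ x_{k+1}-x_k-hb(kh,x_k)\rangle.$$
The signs of the first proposals are i.i.d. and fair. In expectation only $o(\sqrt T)$ of them are replaced, so $U$ converges in law to $N(0,1)$. The sampler's trajectory is within $o(1)$ in TV of the chain $y$ from D.1. Hence the same convergence holds under $y$.

Under $y$, however, the $k$-th sign has conditional mean $2\Phi(\sqrt h|g_k|)-1$, which lies between $c\sqrt h|g_k|$ and $\sqrt h|g_k|$. It follows that $\mathbb EU^2=O(1)$ and
$$\mathbb EU\ge c\,\Gamma_T-o(1)\ge c\,\mathcal W-o(1).$$
Bounded second moments and convergence to $N(0,1)$ force $\mathbb EU\to0$. This contradicts $\mathcal W>0$. ∎
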